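# Sharp second-order limits on improving the truncated SVD in matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $m\times n$ matrix $X$ of known rank $r<\min(m,n)$ is observed in i.i.d. Gaussian noise of variance $\sigma^2$. Vu, Chunikhina and Raich approximated the mean squared error of the truncated SVD by $r(m+n-r)\sigma^2+3\nu\sigma^4\|X^\dagger\|_F^2$, where $\nu=(m-r)(n-r)$. We determine how far any estimator can lower the second term, for bounds that hold locally uniformly in $X$ as $\sigma\to0$. The best replacement for the coefficient $3\nu$ is $3\nu-\theta(m+n-2r-1)^2$. Here $\theta=1$ if $\sigma$ is known, and $\theta=\nu/(\nu+2)$ if the estimator, like the truncated SVD, does not use $\sigma$. More generally, we characterize all smooth second-order terms that can be attained. In each case an explicit shrinkage rule beats the truncated SVD at every noise level and has a second-order term that cannot be improved. Finally, we show that the minimax error strictly exceeds $r(m+n-r)\sigma^2$ for five unordered pairs $(m-r,n-r)$ when $\sigma$ is known, and for twelve when it is not.

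## 1. Introduction

The truncated singular value decomposition (TSVD) is the standard way to recover a low-rank matrix from a noisy copy. It needs the rank but not the noise level, and under Gaussian noise it is the maximum likelihood estimator. This paper asks how much any other estimator can gain over it when the dimensions are fixed and the noise is small.

Improving on maximum likelihood by shrinkage goes back to James and Stein [2], who also treated an unknown variance. In 1972, Efron and Morris [3] shrank the singular values of an unconstrained mean matrix, and in 1976 they added a scalar shrinkage term [4]; see [5] for later developments. For low-rank signals, Shabalin and Nobel [6] and Gavish and Donoho [7] found the optimal shrinkers as the dimensions tend to infinity. Verbanck, Josse and Husson [8] proposed a low-noise rule that estimates the variance from the discarded singular values. As for lower bounds, Donoho and Gavish [9, Theorem 9] showed that every estimator has worst-case mean squared error (MSE) at least $(r(m+n-r)-r)\sigma^2$.

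Vu, Chunikhina and Raich [1] derived the second-order perturbation expansion of the TSVD about a rank-$r$ matrix. They deduced the approximation
$$
r(m+n-r)\,\sigma^2+3(m-r)(n-r)\,\sigma^4\|X^\dagger\|_F^2 \tag{1}
$$
for its MSE. The first term counts parameters. The second comes from the curvature of the set of rank-$r$ matrices, and their analysis does not say how much of it is unavoidable.

Such questions belong to the second-order theory of Levit [10] and Bickel [11], which, like Brown's work on admissibility [12], relates risk to elliptic operators. The closest result is that of Butler and Levit [13], who expanded the Bayes risk for a parameter on a compact submanifold with known noise level. Here the manifold is not compact, and the optimal coefficient is determined near its singular boundary. Moreover, a fair competitor to the TSVD is not told $\sigma$, which cannot be estimated consistently in fixed dimensions.

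In this paper, we first characterize the attainable smooth second-order terms among all measurable estimators. For known $\sigma$ this adapts the theory of [10, 13]. For unknown $\sigma$ the lower bound needs a further argument, which to our knowledge is new. Second, we find the best possible coefficient in (1) in both cases. Third, we give an explicit estimator that attains it and has smaller MSE than the TSVD at every noise level. Finally, we identify cases in which no estimator has worst-case MSE as small as the first term of (1).

## 2. Notation and definitions

Throughout, $1\le r<n\le m$, and
$$
k=n-r,\quad l=m-r,\quad \nu=kl,\quad d=r(m+n-r),\quad \alpha=k+l-1,\quad \beta=r^2+r-2 .
$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The same symbols are used for the arrays $Dh$ and $D^2h$ of first and second partial derivatives of a map $h$.

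The rank-$r$ matrices form a $d$-dimensional submanifold $\mathcal M$ of $\mathbb R^{m\times n}$. Its gradient, divergence and Laplace–Beltrami operator are $\nabla$, $\operatorname{div}_{\mathcal M}$ and $\mathcal L$. Unmarked integrals are taken against its Riemannian volume.

For $X=U_1\Sigma_1V_1^T\in\mathcal M$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, we follow [1] and put $X^\dagger=U_1\Sigma_1^{-1}V_1^T$. We abbreviate
$$
a(X)=\|X^\dagger\|^2=\sum_{i\le r}\sigma_i^{-2}.
$$
Complete $U_1,V_1$ to orthogonal matrices $[U_1\ U_2]$ and $[V_1\ V_2]$. The normal and tangent projections at $X$ are $\Pi^\perp\Delta=U_2U_2^T\Delta V_2V_2^T$ and $\Pi=I-\Pi^\perp$.

The observation is $Y=X+\sigma Z$, where $Z$ has i.i.d. standard normal entries. Its SVD is $\sum_is_iu_iv_i^T$ with $s_1\ge\dots\ge s_n$, and its $r$-TSVD is $\mathcal P_r(Y)=\sum_{i\le r}s_iu_iv_i^T$.

**Definition 1.** An *informed* estimator is a family $F=(F_\sigma)_{\sigma>0}$ of Borel maps from $\mathbb R^{m\times n}$ to itself. It is *blind* if it does not depend on $\sigma$. Its MSE is $R_F(X,\sigma)=\mathbb E\|F_\sigma(Y)-X\|^2$. We treat both classes together by setting
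$$
(\theta,\hat\sigma^2)=\begin{cases}(1,\ \sigma^2)&\text{for the informed class},\\[1mm] \Bigl(\dfrac{\nu}{\nu+2},\ \dfrac{\|Y-\mathcal P_r(Y)\|^2}{\nu+2}\Bigr)&\text{for the blind class.}\end{cases}
$$

**Definition 2.** Let $\Omega\subset\mathcal M$ be open and let $c:\Omega\to\mathbb R$ be continuous. An estimator $F$ *attains* $c$ on $\Omega$ if
$$
R_F(X,\sigma)\le d\sigma^2+c(X)\sigma^4+o(\sigma^4)\qquad(\sigma\to0),
$$
uniformly on each compact subset of $\Omega$.

No smoothness, equivariance or rank constraint is imposed on $F$. Each theorem below holds for either class, with the corresponding $\theta$ and $\hat\sigma^2$.

## 3. Preliminaries

We start with the expansion that underlies (1).

**Proposition 1** ([1, Theorems 1 and 2]; see also [14]). *The map $\mathcal P_r$ is smooth on $\{s_r>s_{r+1}\}$, where $\|D\mathcal P_r\|\le C_{m,n}\,s_r/(s_r-s_{r+1})$. For $X\in\mathcal M$ and $E_{ij}=U_i^T\Delta V_j$, we have $\mathcal P_r(X+\Delta)=X+\Pi\Delta+\mathcal Q(\Delta)+O(\|\Delta\|^3)$, where*
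$$
\mathcal Q(\Delta)=U_1\Sigma_1^{-1}E_{21}^TE_{22}V_2^T+U_2E_{22}E_{12}^T\Sigma_1^{-1}V_1^T+U_2E_{21}\Sigma_1^{-1}E_{12}V_2^T. \tag{2}
$$

Next is the classical Jacobian of the SVD.

**Proposition 2** (see [15]). *In SVD coordinates, the volume of $\mathcal M$ is a constant times the product of the invariant measures of $U_1$ and $V_1$ with*
$$
\prod_{i\le r}\sigma_i^{\,m+n-2r}\prod_{i<j\le r}(\sigma_i^2-\sigma_j^2)\,d\sigma_1\cdots d\sigma_r. \tag{3}
$$
*With $r=n$, the same formula describes Lebesgue measure on $\mathbb R^{m\times n}$.*

The directions $\partial/\partial\sigma_i$ are orthonormal and orthogonal to the motions of $U_1$ and $V_1$. Hence $\|\nabla f\|^2=\sum_i(\partial f/\partial\sigma_i)^2$ when $f$ depends only on the singular values.

We also use the Allegretto–Piepenbrink theorem.

**Proposition 3** (see [16, Lemma 3.10]). *Let $q$ be smooth on a connected noncompact Riemannian manifold without boundary, not necessarily complete. If $\int(\|\nabla f\|^2+qf^2)\ge0$ for all $f\in C_c^\infty$, then $\mathcal L\psi=q\psi$ has a smooth positive solution.*

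## 4. Lower bounds for the second-order term

Formula (1) was obtained in [1] as the MSE of a Taylor polynomial. Lemma 3 in Appendix A confirms that it is also the expansion of the MSE of $\mathcal P_r$ itself. Thus the TSVD attains $3\nu a$. Our first theorem says what else can be attained.

**Theorem 1.** *Let $\Omega\subset\mathcal M$ be open and let $c$ be continuous on $\Omega$. If some estimator in the class attains $c$ on $\Omega$, then*
$$
\int(3\nu a-c)f^2\le4\theta\int\|\nabla f\|^2\qquad\text{for all }f\in C_c^\infty(\Omega). \tag{4}
$$
*Conversely, if $c$ is smooth and satisfies (4), then some estimator in the class attains $c$ on $\Omega$.*

The proof is given in Appendix B. In particular, ignorance of $\sigma$ multiplies the set of possible smooth gains over the TSVD by exactly $\nu/(\nu+2)$. This factor is familiar from the risk of the James–Stein rule [2]. Here it is a limit on all estimators.

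For bounds of the form (1), condition (4) is a Hardy inequality on $\mathcal M$ whose best constant can be computed.

**Theorem 2.** *Let $\gamma\in\mathbb R$. Some estimator in the class attains $\gamma\|X^\dagger\|^2$ on $\mathcal M$ if and only if*
$$
\gamma\ \ge\ \kappa_\theta:=3(m-r)(n-r)-\theta\,(m+n-2r-1)^2 .
$$

The proof is given in Appendix C.

**Example 1.** The experiment in [1] uses $m=100$, $n=80$ and $r=3$. The coefficient of the TSVD is $22407$. The optimal coefficient is $-7522$ for informed estimators and about $-7514$ for blind ones.

**Example 2.** Let $r=1$ and $\Omega=\{\tau<\sigma_1<K\tau\}$, so that the signal strength is known up to a factor $K>1$. Put $\omega=\pi/\log K$. The best coefficient on $\Omega$ is $\kappa_\theta-4\theta\omega^2$.

Necessity follows from (11) in Appendix C, with $\zeta$ supported in an interval of length $\log K$. For sufficiency, apply Lemma 3 with $\psi=\sigma_1^{-\alpha/2}\sin(\omega\log(\sigma_1/\tau))$. By (3), $\mathcal L\psi=\psi''+(k+l)\psi'/\sigma_1$, so $4\mathcal L\psi=-(\alpha^2+4\omega^2)a\psi$.

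For $2\times2$ matrices, $c=0$ can therefore be attained exactly when $K\le e^{\pi\sqrt2}\approx85$ in the informed class, and exactly when $K\le e^{\pi/\sqrt2}\approx9.2$ in the blind class.

**Remark 1.** Formally set $r=1$, $m=n\to\infty$, $\sigma^2=1/n$ and $\sigma_1=x>1$ in (1). The coefficients $3\nu$ and $\kappa_\theta$ give $2+3/x^2$ and $2-1/x^2$. These are the known limiting errors of the TSVD and of the optimal shrinker [6, 7].

## 5. An optimal correction of the $r$-TSVD

For $X\in\mathcal M$, define
$$
G(X)=\alpha X^\dagger+\beta\frac{X}{\|X\|^2},\qquad W(X)=\alpha^2\|X^\dagger\|^2+\frac{\beta^2}{\|X\|^2}.
$$
Consider the estimator, defined for almost every $Y$,
$$
F^*(Y)=\mathcal P_r(Y)-\hat\sigma^2G(\mathcal P_r(Y))=\sum_{i\le r}\Bigl(1-\frac{\alpha\hat\sigma^2}{s_i^2}-\frac{\beta\hat\sigma^2}{s_1^2+\dots+s_r^2}\Bigr)s_iu_iv_i^T .
$$
It applies a double shrinkage of Efron–Morris type [4] to the retained singular values. The blind version reads the noise level from the discarded ones, as in [8].

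**Theorem 3.** *The estimator $F^*$ has the following properties.*

1. *For every $X$ of rank at most $r$ and every $\sigma>0$,*
$$
R_{F^*}(X,\sigma)\le R_{\mathcal P_r}(X,\sigma)-\sigma^2\,\mathbb E\bigl[\hat\sigma^2W(\mathcal P_r(Y))\bigr]<R_{\mathcal P_r}(X,\sigma).
$$
2. *It attains $c^*(X)=\kappa_\theta\|X^\dagger\|^2-\theta\beta^2/\|X\|^2$ on $\mathcal M$.*
3. *If an estimator in the same class attains a continuous $c\le c^*$ on $\mathcal M$, then $c=c^*$.*

The proof is given in Appendix D. Since $F^*$ has rank at most $r$, allowing estimates of higher rank does not improve the constant in Theorem 2.

## 6. An application to minimax matrix denoising

The first term of (1) is the minimax MSE for a mean in a linear space of dimension $d$. To compare, define for either class
$$
\mathfrak m=\inf_F\ \sup_{\operatorname{rank}X\le r,\ \sigma>0}\ \sigma^{-2}R_F(X,\sigma).
$$
For the informed class, scaling shows that $\mathfrak m\sigma^2$ is the usual minimax MSE at each noise level.

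**Corollary 1.** *For every $r\ge1$, we have $\mathfrak m>r(m+n-r)$ in the following cases.*

1. *Informed class: $(k,l)\in\{(1,1),(1,2),(2,2),(2,3),(3,3)\}$.*
2. *Blind class: $1\le k\le l\le4$, or $(k,l)\in\{(3,5),(4,5)\}$.*

*Proof.* We have $\kappa_1=k(4-l)-(l-k-1)^2$, and in the blind class $\kappa_\theta=\theta(\kappa_1+6)$. If $l\ge6$, then $-\kappa_1\ge2k+2(l-k-1)-1\ge9$. The remaining values of $\kappa_1$ are:

| | $l=1$ | $l=2$ | $l=3$ | $l=4$ | $l=5$ |
|---|---|---|---|---|---|
| $k=1$ | 2 | 2 | 0 | −4 | −10 |
| $k=2$ | | 3 | 2 | −1 | −6 |
| $k=3$ | | | 2 | 0 | −4 |
| $k=4$ | | | | −1 | −4 |
| $k=5$ | | | | | −6 |

So the listed cases are exactly those with $\kappa_\theta>0$.

Suppose that $\mathfrak m\le d$, and choose estimators $F_j$ with $R_{F_j}\le(d+1/j)\sigma^2$. In the informed class, keep only their members with $\sigma=1$. These maps are bounded in $L^2$ of the standard Gaussian measure. By weak compactness and Mazur's lemma, some convex combinations of tails of the sequence converge almost everywhere to a map $F$.

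Convexity and Fatou's lemma give $R_F\le d\sigma^2$, where in the informed class we put $F_\sigma(Y)=\sigma F(Y/\sigma)$. Thus $F$ attains $c=0$ on $\mathcal M$, contradicting Theorem 2. ∎

The corollary covers, for example, singular square matrices of every size. It does not quantify the excess, and it makes no claim about other pairs $(k,l)$.

## 7. Conclusion

We found the best constant that can replace $3(m-r)(n-r)$ in (1), with and without knowledge of the noise level. An explicit correction of the TSVD attains it and improves on the TSVD at every noise level. Our method leaves two questions: (i) how large the excess in Corollary 1 is; (ii) whether there is an excess in the borderline cases $\kappa_\theta=0$.

## Appendix A. Auxiliary lemmas

**Lemma 1.** *On $\mathcal M$, the following hold.*

1. *$D\mathcal P_r=\Pi$, and $D^2\mathcal P_r$ vanishes on pairs of normal vectors.*
2. *$\operatorname{tr}D^2\mathcal P_r=0$, and $\frac12\|D^2\mathcal P_r\|^2=\mathbb E\|\mathcal Q(Z)\|^2=3\nu a$.*
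3. *If $h$ is a smooth $\mathbb R^{m\times n}$-valued map near $\mathcal M$ and $\phi\in C_c^\infty(\mathcal M)$, then $\int\phi\,\langle\Pi,Dh\rangle=-\int\langle\nabla\phi,h\rangle$.*

*Proof.* Part 1 follows from (2) by polarization.

For $\Delta=Z$, the blocks $E_{ij}$ are independent standard Gaussian matrices. The three terms of (2) are mutually orthogonal, and each has mean zero and mean square $\nu a$, as computed in [1]. Since $\mathcal Q(Z)=\frac12D^2\mathcal P_r[Z,Z]$ has mean $\frac12\operatorname{tr}D^2\mathcal P_r$ and total variance $\frac12\|D^2\mathcal P_r\|^2$, part 2 follows.

Part 3 is the divergence theorem on a submanifold with zero mean curvature, and $\mathcal M$ is known to be one [17]. To check this, take $X$ diagonal. The matrix units at positions $(i,j)$ with $\min(i,j)\le r$ form an orthonormal tangent basis. The line through $X$ in each of these directions stays in $\mathcal M$ near $X$. Hence the second fundamental form has trace zero. ∎

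**Lemma 2.** *Let $f\in C_c^\infty(\mathcal M)$. Let $A$ be a smooth field on $\mathcal M$ of symmetric bilinear $\mathbb R^{m\times n}$-valued maps that vanish on pairs of normal vectors. Suppose that $A$ and its first derivatives along $\mathcal M$ are bounded by a multiple of $|f|$. Then, for every $h$ smooth near $\mathcal M$,*
$$
\Bigl|\int\langle A,D^2h\rangle\Bigr|\le C\Bigl(\int f^2\|Dh\|^2\Bigr)^{1/2},
$$
*where $C$ does not depend on $h$.*

*Proof.* For any orthonormal basis $(e_i)$ of $\mathbb R^{m\times n}$,
$$
\langle A,D^2h\rangle=\sum_{i,j}\bigl\langle A[e_i,(I+\Pi^\perp)e_j],\,D^2h[\Pi e_i,e_j]\bigr\rangle .
$$
Indeed, both sides are independent of the basis, and they agree in a basis of tangent and normal vectors. Now fix a constant basis. Then $D^2h[\Pi e_i,e_j]$ is the derivative of $\partial_jh$ along the tangent field $\Pi e_i$. One integration by parts on $\mathcal M$ bounds the integral by $C\int|f|\,\|Dh\|$. Cauchy–Schwarz on the support of $f$ finishes the proof. ∎

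**Lemma 3.** *Let $\psi>0$ be smooth on an open set $\Omega\subset\mathcal M$, and put $V=2\nabla\log\psi$. Define*
$$
F(Y)=\mathcal P_r(Y)+\hat\sigma^2V(\mathcal P_r(Y)),
$$
*omitting the second term if $\mathcal P_r(Y)\notin\Omega$ or if that term has norm greater than $1$. Then, uniformly on compact subsets of $\Omega$,*
$$
R_F(X,\sigma)=d\sigma^2+\Bigl(3\nu a+4\theta\frac{\mathcal L\psi}{\psi}\Bigr)\sigma^4+O(\sigma^5).
$$
*In particular, $R_{\mathcal P_r}=d\sigma^2+3\nu a\sigma^4+O(\sigma^5)$.*

*Proof.* We always have $\|F(Y)-X\|\le2\sigma\|Z\|+1$. For any fixed $\delta>0$, the event $\sigma\|Z\|>\delta$ therefore contributes an exponentially small amount to the MSE. The same is true for the polynomial moments below.

Take $\delta$ small in terms of the compact set. On the event $\sigma\|Z\|\le\delta$, the correction is not omitted once $\sigma$ is small, and Taylor expansions hold uniformly. We have
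$$
\hat\sigma^2=\sigma^2\eta_0+\sigma^3\eta_1+O(\sigma^4\|Z\|^4).
$$
Here $(\eta_0,\eta_1)=(1,0)$ in the informed class. In the blind class, with $E_{ij}=U_i^TZV_j$,
$$
\eta_0=\frac{\|E_{22}\|^2}{\nu+2},\qquad \eta_1=-\frac{2\langle E_{22},E_{21}\Sigma_1^{-1}E_{12}\rangle}{\nu+2}.
$$
In both classes $\mathbb E\eta_0=\mathbb E\eta_0^2=\theta$, and $\eta_0$ is independent of $\Pi Z$. With $\mathcal C=\frac16D^3\mathcal P_r[Z,Z,Z]$,
$$
F(Y)-X=\sigma\Pi Z+\sigma^2\bigl(\mathcal Q(Z)+\eta_0V\bigr)+\sigma^3\bigl(\mathcal C+\eta_0DV[\Pi Z]+\eta_1V\bigr)+O\bigl(\sigma^4(1+\|Z\|^4)\bigr).
$$

In the squared norm, the coefficient of $\sigma^3$ is odd in $Z$. In the coefficient of $\sigma^4$, three cross terms have mean zero:

- $\mathbb E[\eta_0\mathcal Q(Z)]=0$, since each term of (2) is odd in $E_{12}$ or in $E_{21}$.
- $\mathbb E[\eta_1\Pi Z]=0$, since $\eta_1$ is odd in $E_{22}$.
- $\mathbb E\langle\Pi Z,\mathcal C\rangle=\frac12\langle\Pi,D(\operatorname{tr}D^2\mathcal P_r)\rangle=0$, since only tangential derivatives occur and $\operatorname{tr}D^2\mathcal P_r$ vanishes on $\mathcal M$.

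What remains is $3\nu a+\theta(\|V\|^2+2\operatorname{div}_{\mathcal M}V)=3\nu a+4\theta\mathcal L\psi/\psi$. The last assertion is the case $\psi=1$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Necessity

The argument combines a Bhattacharyya-type bound [18] with a differential inequality for the bias, in the spirit of Hodges and Lehmann [19].

Let $F$ attain $c$ on $\Omega$, and fix a nonzero $f\in C_c^\infty(\Omega)$. We may assume that
$$
\|\nabla f\|^2\le C|f|. \tag{5}
$$
Indeed, $f_\epsilon=\sqrt{f^2+\epsilon^2}-\epsilon$ lies in $C_c^\infty(\Omega)$ and satisfies (5). Since $\|\nabla f_\epsilon\|\le\|\nabla f\|$ and $f_\epsilon\to|f|$ uniformly, (4) for all $f_\epsilon$ implies (4) for $f$.

Put $t=\sigma^2$, $J=4\int\|\nabla f\|^2>0$, and
$$
\mathcal E(t)=t^{-2}\int f^2\,\bigl(R_F-d\,t-3\nu a\,t^2\bigr).
$$
By hypothesis, $\limsup_{t\to0}\mathcal E(t)\le\int(c-3\nu a)f^2$. It therefore suffices to prove
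$$
\limsup_{t\to0}\mathcal E(t)\ge-\theta J. \tag{6}
$$

For small $t$, the MSE is finite on the support of $f$. By Cauchy–Schwarz, the mean $\mu(y,t)=\mathbb EF_\sigma(y+\sigma Z)$ is then smooth in $y\in\mathbb R^{m\times n}$, and its derivatives can be computed on the Gaussian kernel.

Apply Bessel's inequality to $F_\sigma(X+\sigma Z)-X$ with the orthonormal system $1$, $Z_i$, $Z_iZ_j$ $(i<j)$, $(Z_i^2-1)/\sqrt2$, where the $Z_i$ are the entries of $Z$. This gives
$$
R_F(X,\sigma)\ge\|\mu-X\|^2+t\|D\mu\|^2+\tfrac12t^2\|D^2\mu\|^2 .
$$
Write $\mu=\mathcal P_r+h$ near $\mathcal M$. By Lemma 1, on $\mathcal M$,
$$
R_F-d\,t-3\nu a\,t^2\ge\|h\|^2+2t\langle\Pi,Dh\rangle+t\|Dh\|^2+t^2\langle D^2\mathcal P_r,D^2h\rangle+\tfrac12t^2\|D^2h\|^2. \tag{7}
$$

Let $\operatorname{tr}_N$ denote the trace over the $\nu$-dimensional normal space, and define
$$
b(t)=\frac1t\int\langle\nabla(f^2),h\rangle,\qquad q(t)=\int\langle\nabla(f^2),\operatorname{tr}_ND^2h\rangle,\qquad w(t)=\Bigl(\int f^2\|Dh\|^2\Bigr)^{1/2}.
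$$
By Cauchy–Schwarz,
$$
\int f^2\|h\|^2\ge\frac{t^2b^2}{J},\qquad \int f^2\|D^2h\|^2\ge\frac1\nu\int f^2\|\operatorname{tr}_ND^2h\|^2\ge\frac{q^2}{\nu J}.
$$
Integrate (7) against $f^2$. Use Lemma 1(3) for the second term and Lemma 2, with $A=f^2D^2\mathcal P_r$, for the fourth. We obtain
$$
\mathcal E(t)\ge\Bigl(\frac{b^2}{J}-2b\Bigr)+\frac{q^2}{2\nu J}+\Bigl(\frac{w^2}{t}-Cw\Bigr), \tag{8}
$$
with $C$ independent of $t$. The first bracket is at least $-J$, and the last is at least $-C^2t/4$. This proves (6) for the informed class.

Now let $F$ be blind. Since $\mathcal E$ is bounded above for small $t$, (8) shows that $b$ and $q$ are bounded and that $w\to0$.

Because $F$ does not depend on $t$, the mean $\mu$ is jointly smooth in $(y,t)$ for small $t$ and solves the heat equation $2\partial_t\mu=\operatorname{tr}D^2\mu$. By Lemma 1(2), $2\partial_th=\operatorname{tr}D^2h$ on $\mathcal M$. Splitting the trace into normal and tangent parts gives
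$$
2(tb)'=q+\int\langle A,D^2h\rangle,\qquad A[\xi,\xi']=\langle\Pi\xi,\xi'\rangle\,\nabla(f^2).
$$
By (5), this $A$ satisfies the hypotheses of Lemma 2. The integral is thus $O(w)$, and
$$
q=2b+2tb'+o(1). \tag{9}
$$

Since $b$ is bounded, the mean value theorem in the variable $\log t$ gives $t_j\to0$ with $t_jb'(t_j)\to0$. Along this sequence, (8) and (9) yield
$$
\mathcal E\ge\Bigl(1+\frac2\nu\Bigr)\frac{b^2}{J}-2b-o(1)=\frac{b^2}{\theta J}-2b-o(1)\ge-\theta J-o(1). \tag{10}
$$
This proves (6) for the blind class.

### B.2. Sufficiency

Since $\mathcal M$ is invariant under scaling, no component of $\Omega$ is compact. Applying Proposition 3 on each component gives a smooth $\psi>0$ with $4\theta\mathcal L\psi=(c-3\nu a)\psi$. The estimator of Lemma 3 then attains $c$. ∎

## Appendix C. Proof of Theorem 2

Sufficiency follows from Theorem 3(2), whose proof does not use Theorem 2.

For necessity, suppose that $\gamma a$ is attained. Choose a nonzero $\zeta\in C_c^\infty(\mathbb R)$ and a nonzero smooth $\phi$ with compact support in $\{\sigma_1>\dots>\sigma_{r-1}>0\}$. If $r=1$, take $\phi=1$. For small $\epsilon$, the function
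$$
f=\phi(\sigma_1,\dots,\sigma_{r-1})\,\sigma_r^{-\alpha/2}\,\zeta(x),\qquad x=\log(\sigma_r/\epsilon),
$$
belongs to $C_c^\infty(\mathcal M)$.

In (3), we have $\sigma_r^{k+l-\alpha-2}\,d\sigma_r=dx$. On the support of $f$, $\sigma_i^2-\sigma_r^2=\sigma_i^2+O(\epsilon^2)$ for $i<r$. The terms of $a f^2$ and $\|\nabla f\|^2$ with $i<r$ contribute $O(\epsilon^2)$ to their integrals. Hence, for a constant $B>0$ independent of $\epsilon$,
$$
\int af^2=B\int_{\mathbb R}\zeta^2\,dx+O(\epsilon^2),\qquad 4\int\|\nabla f\|^2=B\int_{\mathbb R}(2\zeta'-\alpha\zeta)^2\,dx+O(\epsilon^2).
$$
When $r=1$, these hold for every $\epsilon$ with no error terms. Since $\int\zeta\zeta'\,dx=0$, letting $\epsilon\to0$ in (4) gives
$$
3\nu-\gamma\le\theta\Bigl(\alpha^2+4\,\frac{\int\zeta'^2\,dx}{\int\zeta^2\,dx}\Bigr). \tag{11}
$$
Dilating $\zeta$ makes the quotient arbitrarily small. Thus $\gamma\ge3\nu-\theta\alpha^2=\kappa_\theta$. ∎

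## Appendix D. Proof of Theorem 3

Put $H=G\circ\mathcal P_r$ and $S=s_1^2+\dots+s_r^2$. Then
$$
\|H\|^2=\alpha^2\sum_{i\le r}s_i^{-2}+\frac{2\alpha\beta r+\beta^2}{S}. \tag{12}
$$
We use two lemmas, proved at the end of this appendix.

**Lemma 4.** *On $\{s_r>s_{r+1}\}$ we have $2\operatorname{div}H\ge\|H\|^2+W\circ\mathcal P_r$. On $\mathcal M$ we have $2\operatorname{div}_{\mathcal M}G=\|G\|^2+W$.*

**Lemma 5.** *If $\operatorname{rank}X\le r$ and $\sigma=1$, then $\mathbb E[\hat\sigma^4\|H\|^2]\le\mathbb E[\hat\sigma^2\|H\|^2]$.*

*Proof of part 1.* By scaling, take $\sigma=1$. We first justify Stein's identity [20] for $\hat\sigma^2H$; compare [21].

The derivative of the pseudoinverse along $\mathcal M$ is $O(\sigma_r^{-2})$ [22]. Together with Proposition 1, this shows that $\|H\|^2$ and $\|DH\|$ are at most $C/(s_r^2-s_{r+1}^2)$. By Proposition 2, this bound remains Gaussian-integrable after multiplication by any polynomial in $\|Y\|$.

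The exceptional set $\{s_r=s_{r+1}\}$ is semialgebraic of codimension at least two. So almost every line parallel to a coordinate axis avoids it, and we may integrate by parts along these lines.

The matrix $Y-\mathcal P_r(Y)$ is orthogonal to $H$, and the gradient of $\hat\sigma^2$ in $Y$ is a multiple of it. Therefore
$$
R_{\mathcal P_r}-R_{F^*}=\mathbb E\bigl[2\langle Z,\hat\sigma^2H\rangle-\hat\sigma^4\|H\|^2\bigr]=\mathbb E\bigl[2\hat\sigma^2\operatorname{div}H-\hat\sigma^4\|H\|^2\bigr].
$$
By Lemmas 4 and 5, this is at least $\mathbb E[\hat\sigma^2W(\mathcal P_r(Y))]$, which is positive because $\alpha\ge1$.

*Proof of part 2.* Since $W\ge0$, we may restrict the expectation in part 1 to the event $\sigma\|Z\|\le\delta$ used in Lemma 3. The expansions there give
$$
\mathbb E[\hat\sigma^2W(\mathcal P_r(Y))]\ge\theta W(X)\sigma^2-O(\sigma^3)
$$
locally uniformly. By the last assertion of Lemma 3, $F^*$ attains $3\nu a-\theta W=c^*$.

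*Proof of part 3.* The function $\psi_0=(\sigma_1\cdots\sigma_r)^{-\alpha/2}\|X\|^{-\beta/2}$ is smooth and positive on $\mathcal M$, and $G=-2\nabla\log\psi_0$. Lemma 4 thus says that $4\mathcal L\psi_0=-W\psi_0$. Insert $f=\psi_0\chi$ into (4), with $\chi\in C_c^\infty(\mathcal M)$, and integrate by parts:
$$
\int(c^*-c)\,\psi_0^2\chi^2\le4\theta\int\psi_0^2\|\nabla\chi\|^2. \tag{13}
$$

Let $\zeta\in C_c^\infty(-1,1)$ equal $1$ near $0$. For $p\ge1$, put $\rho=\|X\|$ and
$$
\chi_p=\zeta\Bigl(\frac{\log\rho}{p}\Bigr)\,\zeta\Bigl(\frac{\log(\rho\|X^\dagger\|)}{p^2}\Bigr)\in C_c^\infty(\mathcal M).
$$
Use polar coordinates $(\sigma_1,\dots,\sigma_r)=\rho\xi$. By (3), the measure $\psi_0^2\,d\mathrm{vol}$ induces a constant multiple of
$$
\rho^{\,r^2+r-1-\beta}\,d\rho\ \prod_i\xi_i\prod_{i<j}(\xi_i^2-\xi_j^2)\,d\xi\ \le\ \rho\,d\rho\ \xi_r\,d\xi .
$$
We have $\|\nabla\log\rho\|=1/\rho$ and $\|\nabla\log(\rho\|X^\dagger\|)\|\le2/(\rho\xi_r)$. Also $\rho\|X^\dagger\|\ge1/\xi_r$, so $\xi_r\ge e^{-p^2}$ on the support of $\chi_p$. Hence
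$$
\int\psi_0^2\|\nabla\chi_p\|^2\le C\int_{e^{-p}}^{e^{p}}\frac{d\rho}{\rho}\,\Bigl(\frac1{p^2}+\frac1{p^4}\int_{\xi_r\ge e^{-p^2}}\frac{d\xi}{\xi_r}\Bigr)\le\frac{C'}{p}.
$$
As $p\to\infty$, $\chi_p\to1$ pointwise. Fatou's lemma in (13) gives $\int(c^*-c)\psi_0^2\le0$. Since $c^*-c$ is continuous and nonnegative, it vanishes. ∎

### D.1. Proof of Lemma 4

Write $H=\sum_{i\le r}h_iu_iv_i^T$, where $h_i=\alpha/s_i+\beta s_i/S$. This field moves only the singular values. Where these are distinct and positive, the full-rank case of (3) gives the familiar formula (cf. [23])
$$
\operatorname{div}H=\sum_{i\le r}\Bigl(\frac{\partial h_i}{\partial s_i}+(m-n)\frac{h_i}{s_i}+2\sum_{j\ne i}\frac{s_ih_i}{s_i^2-s_j^2}\Bigr).
$$
Put $\hat a=\sum_{i\le r}s_i^{-2}$. The derivatives sum to $-\alpha\hat a+\beta(r-2)/S$, and $\sum_ih_i/s_i=\alpha\hat a+\beta r/S$. In the double sum, the terms with $j\le r$ contribute $\beta r(r-1)/S$. Those with $j>r$ contribute at least $2k\sum_ih_i/s_i$, with equality in the limit $s_{r+1}\to0$. Since $m-n+2k=\alpha+1$,
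$$
\operatorname{div}H\ge\alpha^2\hat a+\frac{\beta(\alpha r+\beta)}{S}=\tfrac12\bigl(\|H\|^2+W\circ\mathcal P_r\bigr).
$$
By continuity, this holds on all of $\{s_r>s_{r+1}\}$, with equality on $\mathcal M$. There $\operatorname{div}H=\operatorname{div}_{\mathcal M}G$, because $D\mathcal P_r=\Pi$. ∎

### D.2. Proof of Lemma 5

Only the blind class needs proof. After a right rotation, the last $k$ columns of $X$ vanish. Condition on the first $r$ columns of $Y$, and rotate their span onto the first $r$ coordinates. Then $Y$ takes the form
$$
\begin{bmatrix}A&B\\0&N\end{bmatrix},
$$
where $N$ is an $l\times k$ standard Gaussian matrix independent of $(A,B)$. Thus $Y^TY=K_0+zK_1$, where $K_0$ and $K_1$ are positive semidefinite, $\operatorname{rank}K_0\le r$, $\operatorname{tr}K_1=1$, and $z=\|N\|^2\sim\chi^2_\nu$ is independent of $(K_0,K_1)$.

Condition on $(K_0,K_1)$, and let $T=(\nu+2)\hat\sigma^2=\sum_{j>r}s_j^2$. By Ky Fan's principle,
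$$
T/z=\min_Q\operatorname{tr}\,Q(K_0/z+K_1),
$$
where $Q$ ranges over the orthogonal projections of rank $k$. So $T/z$ is nonincreasing in $z$. Choosing $Q$ with $QK_0=0$ shows that $T\le z$.

Each $s_i$ is nondecreasing in $z$, so by (12) the function $g(z)=(T/z)\|H\|^2$ is nonincreasing. Since $\mathbb E[z(z-\nu-2)]=0$,
$$
\mathbb E\bigl[(T^2-(\nu+2)T)\|H\|^2\bigr]\le\mathbb E\bigl[z(z-\nu-2)g(z)\bigr]=\mathbb E\bigl[z(z-\nu-2)\bigl(g(z)-g(\nu+2)\bigr)\bigr]\le0 .
$$
Dividing by $(\nu+2)^2$ and removing the conditioning proves the lemma. ∎
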